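# CERTIFYING BELLMAN COMPLETENESS HAS A THRESHOLD AT LOGARITHMICALLY MANY ACTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Universal Bellman completeness lets every action's reward range over the value space. It can be certified in polynomial time because it forces a lumpable partition. Fitted value methods, however, usually assume completeness for one fixed reward, which forces no such partition. We study the cost of checking this property for an explicitly given Markov decision process (MDP) with $n$ states, $m$ actions, and a linear value space of any dimension. With $E=\log_2(2+m/\log_2 n)$, a deterministic algorithm decides completeness in time $(nm)^E$ times a polynomial in the input length. This is polynomial for $m=O(\log n)$ and quasi-polynomial in general. Under the Strong Exponential Time Hypothesis, no algorithm achieves $n^{(1-\varepsilon)E}$ when $\log n\ll m\le n$, even with deterministic transitions and zero reward. The exponent is therefore optimal, including its leading constant, when also $m=n^{o(1)}$. The same bounds hold for equivalence of shallow maxout networks and equality of Minkowski sums. Allowing one free scalar bonus per action restores polynomial time.

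## 1 INTRODUCTION

Analyses of fitted value iteration commonly assume that Bellman updates of represented functions are again represented (Chen & Jiang, 2019; Zanette et al., 2020). This assumption concerns infinitely many functions, even in a small MDP. Anonymous (2027) reduces its universal form to a short certificate. When each action's reward can be chosen freely from the value space, the space must consist of the block-constant functions of a lumpable partition. A given task, however, has a single reward. Its updates can then remain representable through cancellations among the maxima at many states. Given the whole model and a value space, how hard is it to tell whether these cancellations always occur?

Earlier work mostly takes completeness as a hypothesis. Efficient learning under it is known for a constant number of actions (Golowich & Moitra, 2024) and, recently, for arbitrary finite action sets (arXiv:2612.08768). Chang et al. (2022) learn complete representations for a fixed policy, whose update is affine. Model minimization finds partitions that are sufficient for completeness (Givan et al., 2003). None of these decides closure under the optimal update. Enumerating all greedy policies does decide it, but takes time exponential in the dimension. To our knowledge, neither a subexponential algorithm nor a lower bound was known. Does a tractable certificate survive when the reward is fixed?

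We answer this question by computing the linear span of the greedy policies without listing them. If an action comparison bounds few greedy regions, the jump across its hyperplane involves few terms. If it bounds many, passing to one side eliminates many terms. Either way, one of two subproblems has about half the size, or else both shrink enough to pay for the branching. An inclusion–exclusion construction shows that the resulting exponent is conditionally optimal.

There are three main results.

(1) **An exact certificate.** In time $(nm)^E$ times a polynomial, we construct at most $n$ Bellman probes that decide completeness. The result covers state values and action values. For action values, the probes depend only on the features.

(2) **A matching lower bound.** Under standard hypotheses, polynomial time ends at $m=\Theta(\log n)$. Beyond this point, the leading constant in our exponent is optimal for $m=n^{o(1)}$ and within a factor of two for $m\le n$.

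(3) **The role of reward freedom.** Free state rewards leave the problem hard. Free constant action bonuses force a partition space inside the value space and give a polynomial test. The universal characterization is a special case.

## 2 Preliminaries

### 2.1 Bellman Updates and Reward Classes

Let $S$ have $n\ge2$ states and let $A$ have $m\ge2$ actions. Fix transition matrices $P_a$ and a discount $\gamma\in(0,1)$. For rewards $r=(r_a)_{a\in A}$, the updates of a state value $v$ and an action value $q$ are

$$B_rv=\max_a\{r_a+\gamma P_av\},\qquad (T_rq)(s,a)=r_a(s)+\gamma\sum_xP_a(s,x)\max_{a'}q(x,a').$$

A *reward class* is a nonempty affine subspace $\mathcal R\subseteq(\mathbb R^S)^A$.

**Definition 1** (Bellman completeness). A linear space $F\le\mathbb R^S$ is *complete for $\mathcal R$* if $B_rv\in F$ for all $r\in\mathcal R$ and $v\in F$. A linear space $\mathcal Q\le\mathbb R^{S\times A}$ is *complete for $r$* if $T_r\mathcal Q\subseteq\mathcal Q$.

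A fixed reward corresponds to $\mathcal R=\{r\}$. Universal completeness corresponds to $\mathcal R=F^A$ with $\mathbf 1\in F$. The condition on $\mathcal Q$ is the discounted form of linear Bellman completeness.

For an example without a partition, take absorbing states $x_-,x_0,x_+$. Let $s_1,s_2,s_3$ choose their successors from $\{x_0,x_+\}$, $\{x_0,x_-\}$, and $\{x_-,x_+\}$, respectively. Define $F$ by

$$v(x_-)+v(x_+)=2v(x_0),\qquad v(s_1)+v(s_2)=v(s_3)+v(x_0).$$

This four-dimensional space contains $\mathbf 1$ and separates all six states. It is complete for zero reward because $\theta_++(-\theta)_+=|\theta|$.

### 2.2 Input Size and Hardness Hypotheses

All inputs are rational and explicit. Linear spaces are given by bases, and $\mathcal R$ by an affine parameterization. We write $L$ for the input length in bits, so $L\ge nm$. The exponent in $L^{O(1)}$ is an absolute constant. Throughout,

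$$E=E(n,m)=\log_2\left(2+\frac m{\log_2n}\right).\tag{1}$$

The Exponential Time Hypothesis (ETH) asserts that, for some $\delta>0$, 3-SAT on $\nu$ variables has no $O(2^{\delta\nu})$ algorithm. The Strong Exponential Time Hypothesis (SETH) asserts that, for every $\varepsilon>0$, some $w$-SAT has no $O(2^{(1-\varepsilon)\nu})$ algorithm (Impagliazzo & Paturi, 2001). All algorithms here are deterministic.

## 3 Certification for a Fixed Reward

The Bellman update is affine wherever the greedy policy is constant. We first find a few such regions that account for all others, and then convert them into probes. Finally, we show that the search cannot be made substantially faster.

### 3.1 From Greedy Regions to Test Sets

**Splitting and Jumping.** The parameters for which a given action is strictly best at a given state form an open polyhedron with fewer than $m$ inequalities. There are at most $nm$ such polyhedra, although they can overlap in exponentially many ways. Our main tool finds all linear relations among their indicators.

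**Theorem 2** (Polyhedral test sets). *Let $C_1,\dots,C_N\subseteq\mathbb R^D$ each be given as an intersection of at most $m$ rational open halfspaces. Call a point generic if it lies on none of the bounding hyperplanes. Given an integer $c\ge2$, one can compute, in time*

$$N^c\exp(8m/2^c)\,L^{O(1)},$$

*a set $X$ of at most $N$ generic points of polynomial bit length with the following property. Every linear combination of $\mathbf 1_{C_1},\dots,\mathbf 1_{C_N}$ that vanishes on $X$ vanishes at all generic points.*

*Proof idea:* Among the $u$ unprocessed hyperplanes, take the least used. Let $\alpha\ge\beta$ be the fractions of polyhedra that use its two sides, so $\alpha+\beta\le m/u$. We may test the sides separately, retaining fractions $1-\alpha$ and $1-\beta$ of the polyhedra. Alternatively, we may test that the jump across the hyperplane is zero and then disregard the hyperplane. The jump involves only the fraction $\alpha+\beta$.

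Charge a subproblem the $c$-th power of its size. If $\beta\ge1/c$, splitting does not increase the total charge. Otherwise $\min\{1-\alpha,\alpha+\beta\}\le(1+1/c)/2$, so the better rule adds a fraction $O(2^{-c})$. The bound $m/u$ makes the additions summable. Appendix A.1 gives the proof.

**The Span of All Updates.** For $p$ states and affine functions $\ell_{s,a}:\mathbb R^D\to\mathbb R$, define

$$f(\theta)=\big(\max_a\ell_{s,a}(\theta)\big)_s,\qquad \ell_\pi(\theta)=\big(\ell_{s,\pi(s)}(\theta)\big)_s,$$

where $\pi$ is a deterministic policy. Let $Y=\operatorname{span}f(\mathbb R^D)\le\mathbb R^p$.

**Lemma 3** (Spanning policies and probes). *For every integer $c\ge2$, time $(pm)^c\exp(8m/2^c)L^{O(1)}$ suffices to compute a set $\Pi$ of at most $pm$ policies such that*

$$Y=\sum_{\pi\in\Pi}\operatorname{span}\ell_\pi(\mathbb R^D),\tag{2}$$

*together with at most $p$ rational points whose images under $f$ span $Y$.*

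*Proof idea:* Apply Theorem 2 to the greedy regions and take the greedy policies at the test points. A linear relation satisfied by their affine maps extends to every generic greedy policy. Continuity handles ties. See Appendix A.2.

### 3.2 Exact Certificate

Completeness is an inclusion of the span of all updates in the represented space. Lemma 3 therefore decides it.

**Theorem 4** (Finite certificate). *Each of the following can be computed in time $(nm)^EL^{O(1)}$.*

*(i) Given the MDP, $F$, and $\mathcal R$: at most $n$ pairs $(r^i,v^i)\in\mathcal R\times F$ such that $F$ is complete for $\mathcal R$ if and only if every $B_{r^i}v^i$ belongs to $F$.*

*(ii) Given only $\mathcal Q$: at most $n$ functions $q^i\in\mathcal Q$ such that, for all transitions, rewards, and discounts, $\mathcal Q$ is complete if and only if $r\in\mathcal Q$ and every $T_rq^i$ belongs to $\mathcal Q$.*

*Both forms of completeness are decidable within this time. For state values with $d=\dim F$, they are also decidable in time $((d+1)m)^EL^{O(1)}$.*

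*Proof idea:* Choose $c=\lceil E\rceil$, which makes $\exp(8m/2^c)$ polynomial in $n$. For the last statement, express membership in $F$ through relations involving $d+1$ states each. See Appendix A.3.

The running time is polynomial when $m=O(\log n)$, regardless of the dimension. It is always $L^{O(\log L)}$.

### 3.3 Matching Lower Bound

An *action budget* is an integer function $\mu$, computable in time polynomial in $n$, such that

$$2\le\mu(n)\le n,\qquad \mu(2n)=O(\mu(n)),\qquad \mu(n)/\log n\to\infty.$$

For large $n$, examples include $\lceil\log n\log\log n\rceil$, $\lceil\log^2n\rceil$, and $n$.

**Theorem 5** (Optimality of the exponent). *Fix an action budget $\mu$, and consider deciding completeness on instances with $m=\mu(n)$.*

*(i) Under SETH, there is no $n^{(1-\varepsilon)E}L^{O(1)}$ algorithm for any $\varepsilon>0$.*

*(ii) Under ETH, there is no $n^{o(E)}L^{O(1)}$ algorithm.*

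*Both statements hold for state values and for action values, with deterministic transitions, zero reward, $\gamma=1/2$, and a space containing the constants. For state values they also hold with $\mathcal R=\{(\rho,\dots,\rho):\rho\in F\}$.*

*Proof idea:* Divide the variables of a formula into $k$ groups of size $b$. We construct maxima of linear forms $f_0,\dots,f_k$ such that the formula is satisfiable exactly when $f_1,\dots,f_k$ can simultaneously exceed $f_0$. One state for each $I\subseteq[k]$ computes the maximum of $f_0$ and the $f_j$ with $j\in I$. The alternating sum of these maxima is $-\min_j(f_j-f_0)_+$. A single linear constraint on values thus tests satisfiability. The construction has $n=\Theta(2^k)$ and $m=\Theta(k2^b)$, so $n^E=2^{(1+o(1))kb}$. See Appendix B.

Under ETH, deciding Bellman completeness is consequently neither in P nor coNP-hard under polynomial-time reductions. Such hardness, combined with Theorem 4, would give a quasi-polynomial algorithm for 3-SAT.

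## 4 Consequences for Representations and Identity Testing

### 4.1 Smallest Complete Extension

Intersections of complete spaces are complete, and $\mathbb R^S$ is complete. Every value space therefore has a smallest complete extension. Computing it is the fixed-reward counterpart of partition refinement.

**Corollary 6** (Minimal repair). *Given $F$ and a reward $r$, the smallest space that contains $F$ and is complete for $r$ can be computed in time $(nm)^EL^{O(1)}$.*

*Proof idea:* Repeatedly add the span of all updates. There are at most $n$ enlargements, and equation 2 controls the bit lengths. See Appendix C.1.

### 4.2 Action Bonuses and Partitions

Theorem 5 shows that a free state reward does not make certification easy. A much smaller freedom does. Say that $\mathcal R$ *allows action bonuses* if $(r_a+t_a\mathbf 1)_a\in\mathcal R$ whenever $r\in\mathcal R$ and $t\in\mathbb R^A$.

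Write $Q_a=r_a+\gamma P_av$. Let $\mathcal P$ place two states in the same block when every difference $Q_a-Q_{a'}$ agrees at them, for all $(r,v)\in\mathcal R\times F$. Let $F_{\mathcal P}$ denote the block-constant functions.

**Theorem 7** (Characterization with action bonuses). *If $\mathcal R$ allows action bonuses, then $F$ is complete for $\mathcal R$ if and only if*

$$\mathcal R\subseteq F^A,\qquad P_aF\subseteq F\ \text{ for all }a,\qquad F_{\mathcal P}\subseteq F.$$

*These conditions can be checked in polynomial time for any number of actions.*

*Proof idea:* A large bonus isolates an action, as in Anonymous (2027). A small change in one bonus reveals the indicator of the states where that action is greedy. These indicators generate all blocks of $\mathcal P$. See Appendix C.2.

For $\mathcal R=F^A$ with $\mathbf 1\in F$, every member of $F$ occurs as a difference, so $F\subseteq F_{\mathcal P}$. Theorem 7 then reduces to the partition and lumpability characterization of Anonymous (2027).

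### 4.3 Maxout Networks and Minkowski Sums

A shallow maxout network is a linear combination of maxima of affine functions. The support function of a Minkowski sum of polytopes is such a network.

**Corollary 8** (Identity testing). *The following problems are decidable in time $(nm)^EL^{O(1)}$, in any dimension:*

*(i) whether two shallow maxout networks, with $n$ units in total and $m$ affine pieces per unit, compute the same function;*

*(ii) whether two Minkowski sums, with $n$ summands in total and each summand given as the convex hull of $m$ points, are equal.*

*The ETH and SETH lower bounds of Theorem 5 hold for both problems.*

*Proof idea:* Equality means that a coefficient vector annihilates $Y$. The alternating sum in Theorem 5 is a difference of two support functions. See Appendix C.3.

## 5 Conclusion

Fixing the reward removes the partition behind the universal certificate, but $n$ Bellman probes still decide completeness. They can be found in polynomial time with logarithmically many actions and in quasi-polynomial time in general. Under SETH, the leading constant of the exponent is optimal for $\log n\ll m=n^{o(1)}$. When $m\le n$ grows as a power of $n$, a gap of at most a factor of two in that constant remains. All results concern exact closure, and they give no algorithm for estimating a nonzero closure defect.

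## REFERENCES

Anonymous. Universal Bellman completeness forces lumpable state partitions. Submitted to ICLR, 2027.

J. D. Chang, K. Wang, N. Kallus, and W. Sun. Learning Bellman complete representations for offline policy evaluation. In *ICML*, 2022.

J. Chen and N. Jiang. Information-theoretic considerations in batch reinforcement learning. In *ICML*, 2019.

*Computationally efficient reinforcement learning under linear Bellman completeness.* arXiv:2612.08768, 2026.

M. L. Fredman and L. Khachiyan. On the complexity of dualization of monotone disjunctive normal forms. *Journal of Algorithms*, 21(3), 1996.

V. Froese, M. Grillo, C. Hertrich, and M. Stargalla. Parameterized hardness of zonotope containment and neural network verification. arXiv:2509.22849, version of 2026.

J. M. Gegenfurtner, M. Grillo, and G. Montúfar. The symmetries of three-layer ReLU networks. arXiv:2605.18319, 2026.

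R. Givan, T. Dean, and M. Greig. Equivalence notions and model minimization in Markov decision processes. *Artificial Intelligence*, 147, 2003.

N. Golowich and A. Moitra. Linear Bellman completeness suffices for efficient online reinforcement learning with few actions. arXiv:2406.11640, 2024.

R. Impagliazzo and R. Paturi. On the complexity of $k$-SAT. *Journal of Computer and System Sciences*, 62(2), 2001.

R. Impagliazzo, R. Paturi, and F. Zane. Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63(4), 2001.

D. Kane, S. Liu, S. Lovett, and G. Mahajan. Computational-statistical gaps in reinforcement learning. arXiv:2202.05444, 2022.

M. Pătraşcu and R. Williams. On the possibility of faster SAT algorithms. In *SODA*, 2010.

K. Rueß et al. Shallower ReLU network representations via exact linear algebra. arXiv:2607.21651, 2026.

H. R. Tiwary. On the hardness of computing intersection, union and Minkowski sum of polytopes. *Discrete & Computational Geometry*, 40, 2008.

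A. N. Varchenko and I. M. Gelfand. Heaviside functions of a configuration of hyperplanes. *Functional Analysis and Its Applications*, 21, 1987.

S. Wang and X. Sun. Generalization of hinging hyperplanes. *IEEE Transactions on Information Theory*, 51(12), 2005.

A. Zanette, A. Lazaric, M. Kochenderfer, and E. Brunskill. Learning near optimal policies with low inherent Bellman error. In *ICML*, 2020.

## A Proofs of the Certification Results

### A.1 Polyhedral test sets

*Proof of Theorem 2.* Let $\mathcal H$ be the set of at most $Nm$ bounding hyperplanes.

**Subproblems.** A *region* is a nonempty set $\Omega$ obtained by requiring, for some members of $\mathcal H$, that a point lie on the hyperplane or strictly on a specified side. It is convex and open in its affine hull.

A *wall* of $\Omega$ is a set $\Omega\cap H$, where $H\in\mathcal H$ meets $\Omega$ without containing it. Hyperplanes with the same intersection define the same wall. A wall is itself a region, and its complement in $\Omega$ consists of two regions, its *sides*. A point of $\Omega$ is *generic* if it lies on no wall. Such points are dense in $\Omega$.

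A *subproblem* is a triple $(\Omega,\mathcal C,\mathcal U)$. Here $\mathcal U$ is a set of walls, called *active*, and $\mathcal C$ is a list of *cells*. Each cell lists a set of at most $m$ sides and equals their intersection within $\Omega$. A cell that lists both sides of one wall is always discarded.

A combination $g=\sum_{C\in\mathcal C}y_C\mathbf 1_C$ is *admissible* if it agrees at any two generic points that no active wall separates. A *test set* is a set of generic points such that every admissible combination vanishing on it vanishes at all generic points.

At the root, $\Omega=\mathbb R^D$, the cells are the input polyhedra, and all walls are active. Every combination is then admissible, so a root test set proves the theorem.

If there are no cells, the empty set is a test set. If there are no active walls, any one generic point is a test set.

**Restriction.** Otherwise fix an active wall $W$ with sides $\Omega^+$ and $\Omega^-$. Let $\Omega'$ be one of $\Omega^+,\Omega^-,W$.

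No wall $W'\ne W$ contains $\Omega'$. For a side, this follows from dimension. For $\Omega'=W$, containment would give $W$ and $W'$ the same affine hull and hence make them equal. Thus $W'$ either misses $\Omega'$ or meets it in a wall of $\Omega'$. Every wall of $\Omega'$ arises this way.

Accordingly, a side of $W'$ intersects $\Omega'$ in a side, in all of $\Omega'$, or in the empty set. To restrict a cell, we respectively keep the resulting side, omit it, or discard the cell. We form four subproblems.

- For $\mathcal I^+$, discard the cells listing $\Omega^-$, erase $\Omega^+$ from the remaining descriptions, and restrict to $\Omega^+$.
- For $\mathcal I^-$, do the same with the signs exchanged.
- For $\mathcal I^0$, keep only the cells listing a side of $W$, erase that side, and restrict to $W$.
- For $\mathcal I'$, keep $\Omega$ and $\mathcal C$, and make $W$ inactive.

The active walls of the first three are those induced by $\mathcal U\setminus\{W\}$. All four have at most $|\mathcal U|-1$ active walls and at most $m$ sides per cell.

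**The split rule.** *The union of test sets for $\mathcal I^+$ and $\mathcal I^-$ is a test set.*

The generic points of $\Omega$ are exactly those of its two sides. A wall that misses a side cannot separate two of its points, by convexity. Hence an admissible combination restricts to an admissible combination on each side. If it vanishes on both test sets, it vanishes at all generic points.

**The jump rule.** A generic point $z$ of $W$ lies on no other wall of $\Omega$. Choose a convex neighborhood of $z$ in $\Omega$ that misses all other walls. In it, choose $z^+\in\Omega^+$ and $z^-\in\Omega^-$.

*If $X^0$ and $X'$ are test sets for $\mathcal I^0$ and $\mathcal I'$, then $X'\cup\{z^+,z^-:z\in X^0\}$ is a test set.*

Let an admissible $g$ vanish on this set. Cells that list neither side of $W$ take the same value at $z^+$ and $z^-$. Therefore

$$g(z^+)-g(z^-)=\sum_{C\text{ lists }\Omega^+}y_C\mathbf 1_{C^0}(z)-\sum_{C\text{ lists }\Omega^-}y_C\mathbf 1_{C^0}(z),\tag{3}$$

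where $C^0$ is the corresponding cell of $\mathcal I^0$, or is empty if discarded.

This combination is admissible for $\mathcal I^0$. Indeed, suppose no induced active wall separates generic points $z_1,z_2$ of $W$. Then no wall in $\mathcal U$ separates $z_1^+$ from $z_2^+$, or $z_1^-$ from $z_2^-$, so the two jumps agree. Since equation 3 vanishes on $X^0$, it vanishes at every generic point of $W$.

We now show that $g$ is admissible for $\mathcal I'$. Take generic $x,x'$ not separated by $\mathcal U\setminus\{W\}$. If they lie on the same side of $W$, then $g(x)=g(x')$. Otherwise suppose $x\in\Omega^+$ and $x'\in\Omega^-$. Let $G$ consist of the points of $\Omega$ strictly on the same side as $x$ of every wall in $\mathcal U\setminus\{W\}$. This set is convex and open in $\Omega$, and it contains $x$ and $x'$. Hence $G\cap W$ is nonempty and open in $W$, so it contains a generic point $z$ of $W$. Admissibility and the vanishing jump give

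$$g(x)=g(z^+)=g(z^-)=g(x').$$

Thus $g$ is admissible for $\mathcal I'$. It vanishes on $X'$ and hence at all generic points.

**Choosing the rule.** Let $K=|\mathcal C|\ge1$ and $u=|\mathcal U|\ge1$. Choose the active wall $W$ whose sides are listed by the fewest cells. Let $\alpha K$ and $\beta K$ cells list $\Omega^+$ and $\Omega^-$, labeled so that $\alpha\ge\beta$. There are at most $mK$ listed sides in total, so $\alpha+\beta\le m/u$.

The numbers of cells in $\mathcal I^+,\mathcal I^-,\mathcal I^0,\mathcal I'$ are at most

$$(1-\beta)K,\qquad(1-\alpha)K,\qquad(\alpha+\beta)K,\qquad K.$$

If $\beta\ge1/c$, use the split rule. In this case,

$$(1-\alpha)^c+(1-\beta)^c\le2(1-1/c)^c\le2/e<1.$$

If $\beta<1/c$, put $\tau=\min\{1-\alpha,\alpha+\beta\}$. Use the split rule when $\tau=1-\alpha$, and the jump rule otherwise. A minimum is at most an average, so $\tau\le(1+\beta)/2$. Also $\tau\le m/u$. Therefore

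$$\tau^c\le\eta_u,\qquad\text{where }\ \eta_j=\min\{e2^{-c},(m/j)^c\}.$$

In every case, the cell counts of the two children satisfy

$$K_1^c+K_2^c\le(1+\eta_u)K^c.\tag{4}$$

**Counting calls.** Give a subproblem the potential $\Psi=K^c\prod_{j=1}^u(1+\eta_j)$. Children have at most $u-1$ active walls. By equation 4, their potentials sum to at most the parent's potential. Moreover, since $c\ge2$,

$$\sum_{j\ge1}\eta_j\le2m\,e2^{-c}+\int_{2m}^\infty(m/x)^c\,dx=\left(2e+\frac2{c-1}\right)\frac m{2^c}<\frac{8m}{2^c}.$$

The root potential is thus at most $N^c\exp(8m/2^c)$. Every call with a cell has potential at least one, so this also bounds the number of such calls at each depth. The depth is at most $Nm$, and calls without cells are leaves. The total number of calls is $O(Nm\cdot N^c\exp(8m/2^c))$.

**Cost of a call.** Every region is specified by signs of input hyperplanes. Linear programming determines which hyperplanes cut it, and linear algebra determines which walls coincide. Strict inequalities are handled by maximizing a common slack bounded by one. A generic point is found by going through $\mathcal H$ and choosing a side of each hyperplane that cuts the current region.

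To obtain $z^\pm$, find any $y^\pm\in\Omega^\pm$ and move from $z$ toward $y^\pm$. Stop halfway to the first other wall, or at $y^\pm$ if there is none.

Before returning, use Gaussian elimination to keep at most $K$ points whose incidence vectors $(\mathbf 1_C(x))_C$ span those of the whole test set. Replace each retained point by a linear programming solution with the same signs on $\mathcal H$. Both operations preserve the test property. The second keeps bit lengths polynomial in $L$, independently of the recursion depth. Each call therefore costs $L^{O(1)}$. □

### A.2 Spanning policies and probes

*Proof of Lemma 3.* At each state, keep one copy of each distinct affine function. Define

$$C_{s,a}=\{\theta:\ell_{s,a}(\theta)>\ell_{s,a'}(\theta)\text{ for all other retained }a'\}.$$

A comparison with constant difference either holds everywhere and is omitted, or fails everywhere and removes the cell. Apply Theorem 2 to the remaining cells. Every generic $\theta$ has a unique greedy policy $\pi_\theta$ among the retained actions. Let $\Pi=\{\pi_x:x\in X\}$, and let $Y'$ be the right side of equation 2.

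Near $x\in X$, we have $f=\ell_{\pi_x}$. The values of an affine map on an open set span the same space as all its values. Hence $Y'\subseteq Y$.

Conversely, let $y\perp Y'$ and fix any $\theta'$. At generic $\theta$,

$$y^\top\ell_{\pi_\theta}(\theta')=\sum_{s,a}y_s\,\ell_{s,a}(\theta')\,\mathbf 1_{C_{s,a}}(\theta).$$

As a function of $\theta$, this is a combination of the indicators that vanishes on $X$. It therefore vanishes at every generic point. Taking $\theta=\theta'$ gives $y^\top f(\theta')=0$ for generic $\theta'$, and continuity extends this to all $\theta'$. Thus $Y\subseteq Y'$.

For each $x\in X$, choose a rational $t>0$ of polynomial bit length such that $x,x+te_1,\dots,x+te_D$ have the same comparison signs. Their images under $f$ span $\operatorname{span}\ell_{\pi_x}(\mathbb R^D)$. Gaussian elimination selects at most $p$ of all these points whose images span $Y$. □

### A.3 Exact certificate

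*Proof of Theorem 4.* Set $c=\lceil E\rceil$. Equation 1 gives $c\ge2$ and $m/2^c\le\log_2n$. Hence

$$(nm)^c\exp(8m/2^c)\le(nm)^{E+1}n^{12}\le(nm)^EL^{13}.$$

For (i), parameterize $\mathcal R\times F$ affinely by $\theta$. Apply Lemma 3 to $\ell_{s,a}=r_a(s)+\gamma(P_av)(s)$. Then $f(\theta)=B_rv$, and completeness is the inclusion $Y\subseteq F$. It suffices to check the computed spanning vectors.

For (ii), parameterize $\mathcal Q$ linearly and take $\ell_{s,a}=q(s,a)$. Write $Pv=(P_av)_a$. Since $T_r0=r$ and $T_rq=r+\gamma Pf(\theta)$, completeness is equivalent to $r\in\mathcal Q$ and $PY\subseteq\mathcal Q$. Given the first condition, the computed probes test exactly the second. Their construction uses only $\mathcal Q$.

Finally, choose $d$ states $x_1,\dots,x_d$ on which evaluation is an isomorphism from $F$ to $\mathbb R^d$. Membership in $F$ is equivalent to one relation $v(s)=\sum_i z_{s,i}v(x_i)$ for each other state $s$. Test each relation by applying Lemma 3, with the same $c$, to its $d+1$ states. □

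## B Proof of the Lower Bound

### B.1 Encoding a formula by maxima

Fix $w\ge3$. Consider a formula in conjunctive normal form on $kb$ variables, divided into groups $J_1,\dots,J_k$ of size $b$. Each clause $\Gamma$ involves between one and $w$ distinct variables. An assignment $\theta\in\{-1,1\}^{kb}$ satisfies it when $\theta_i=\sigma_{\Gamma,i}$ for some $i\in\Gamma$.

For $j\in[k]$, let $\Lambda_j$ consist of the $2^b$ forms $\sum_{i\in J_j}\pm\theta_i$. Let $\Lambda_0$ consist of the forms $\pm(b-1/w)\theta_i$ for all variables and, for each clause, the form

$$\ell_\Gamma(\theta)=-\frac{bw}{(w-1)|\Gamma|}\sum_{i\in\Gamma}\sigma_{\Gamma,i}\theta_i.$$

Put $f_j=\max_{\ell\in\Lambda_j}\ell$. For $j\ge1$, this gives $f_j(\theta)=\sum_{i\in J_j}|\theta_i|$.

**Lemma 9** (Simultaneous excess). *The formula is satisfiable if and only if some $\theta\in\mathbb R^{kb}$ has $f_j(\theta)>f_0(\theta)$ for every $j\in[k]$.*

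*Proof.* At a satisfying assignment, $f_j=b$ for $j\ge1$. The coordinate forms in $\Lambda_0$ are at most $b-1/w$. Each clause has a satisfied literal, so

$$\ell_\Gamma\le\frac{bw}{w-1}\left(1-\frac2{|\Gamma|}\right)\le\frac{b(w-2)}{w-1}<b.$$

Thus $f_0<b$.

Conversely, a point satisfying the strict inequalities is nonzero. Scale it so that $\|\theta\|_\infty=1$. Then $b\ge f_j>f_0\ge b-1/w$ for every $j\ge1$. Each of the $b$ terms of $f_j$ is at most one, so every $|\theta_i|>1-1/w$. If the signs of $\theta$ falsified a clause $\Gamma$, we would have $\ell_\Gamma(\theta)>b$. This contradicts $f_0<b$. □

### B.2 The deterministic MDP

Let the action set $\Lambda$ be the disjoint union of $\Lambda_0,\dots,\Lambda_k$, and fix $\ell_0\in\Lambda_0$. For $I\subseteq[k]$, write $\Lambda(I)=\Lambda_0\cup\bigcup_{j\in I}\Lambda_j$. There are three kinds of states.

- For each $\ell\in\Lambda$, the state $x_\ell$ is absorbing.
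- For each $I\subseteq[k]$, action $\ell$ moves $s_I$ to $x_\ell$ if $\ell\in\Lambda(I)$, and to $x_{\ell_0}$ otherwise.
- For each $I\subseteq[k]$, every action moves $t_I$ to $s_I$.

Let $F$ consist of the functions $v$ for which there are $z\in\mathbb R$ and $\theta\in\mathbb R^{kb}$ with

$$v(x_\ell)=z+\ell(\theta)\ \text{ for all }\ell,\qquad\sum_{I\subseteq[k]}(-1)^{|I|}v(s_I)=0.\tag{5}$$

Let $\mathcal Q=\{Pv:v\in F\}$, where again $Pv=(P_av)_a$. Both spaces contain the constants.

**Lemma 10** (Completeness encodes unsatisfiability). *For zero reward, $F$ is complete if and only if the formula is unsatisfiable. The same holds for $\mathcal Q$.*

*Proof.* Take $v$ as in equation 5, and put $\xi_j=(f_j(\theta)-f_0(\theta))_+$. On the absorbing states, $B_0v=\gamma v$, so the first constraint is preserved. With an empty maximum equal to zero,

$$(B_0v)(s_I)=\gamma\Big(z+f_0(\theta)+\max_{j\in I}\xi_j\Big).$$

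For $t\ge0$, expanding $\prod_j(1-\mathbf 1[\xi_j\le t])$ and using $\sum_I(-1)^{|I|}=0$ gives

$$\sum_I(-1)^{|I|}\mathbf 1\Big[\max_{j\in I}\xi_j>t\Big]=-\mathbf 1\Big[\min_j\xi_j>t\Big].$$

Integrating over $t\ge0$ yields

$$\sum_I(-1)^{|I|}(B_0v)(s_I)=-\gamma\min_j\xi_j.\tag{6}$$

Every $\theta$ occurs for some $v\in F$. By Lemma 9, equation 6 vanishes for all $v\in F$ exactly when the formula is unsatisfiable.

For action values, $T_0(Pv)=P(B_0v)$. Every state constrained by equation 5 is the deterministic successor of some state-action pair. Consequently, for any $v'\in\mathbb R^S$, we have $Pv'\in\mathcal Q$ if and only if $v'\in F$. The two completeness conditions are equivalent. □

### B.3 Running time

We use the sparsification lemma of Impagliazzo, Paturi & Zane (2001). For every $w$ and $\delta>0$, there is a constant $\Delta$ with the following property. In time $2^{\delta\nu}\operatorname{poly}(\nu)$, a $w$-CNF on $\nu$ variables can be written as a disjunction of at most $2^{\delta\nu}$ $w$-CNFs on the same variables, each with at most $\Delta\nu$ clauses.

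*Proof of Theorem 5.* Define

$$n_k=2^{k+2},\qquad b_k=\left\lfloor\log_2\frac{\mu(n_k)}{k+2}\right\rfloor-2.$$

The assumptions on $\mu$ give $b_k\to\infty$, $b_{k+1}\le b_k+O(1)$, and $E(n_k,\mu(n_k))=b_k+O(1)$.

Fix $w$ and $\Delta$, and take a $w$-CNF with $\nu$ variables and at most $\Delta\nu$ clauses. Choose the least $k$ with $kb_k\ge\nu$. Minimality and the preceding estimates give $kb_k=(1+o(1))\nu$ and $k=o(\nu)$. Add unused variables and apply the construction with $b=b_k$ and $\gamma=1/2$. For large $\nu$,

$$|\Lambda|\le k2^b+2kb+\Delta\nu\le k2^{b+1}\le\mu(n_k)/2.$$

The number of states is $|\Lambda|+2^{k+1}\le n_k$. Duplicate actions and add absorbing states with unconstrained values until $n=n_k$ and $m=\mu(n_k)$. Lemma 10 is unaffected.

The construction time and $L$ are $n^{O(1)}=2^{o(\nu)}$, whereas

$$n^E=2^{(k+2)(b+O(1))}=2^{(1+o(1))\nu}.$$

Suppose an $n^{(1-\varepsilon)E}L^{O(1)}$ algorithm exists, where we may assume $\varepsilon<1$. Sparsification with $\delta=\varepsilon/2$ then solves every fixed $w$-SAT in time $2^{(1-\varepsilon/2+o(1))\nu}$. This contradicts SETH. An $n^{o(E)}L^{O(1)}$ algorithm similarly solves 3-SAT in time $2^{(\delta+o(1))\nu}$ for every $\delta>0$, contradicting ETH.

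Finally, if every action has the same reward $\rho\in F$, then $B_rv=\rho+B_0v$. Completeness for this reward class is equivalent to completeness for zero reward. □

## C Proofs of the Consequences

### C.1 Minimal repair

*Proof of Corollary 6.* Put $F_0=F$ and $F_{t+1}=F_t+\operatorname{span}(B_rF_t)$. By induction, every complete space containing $F$ contains every $F_t$. The sequence stabilizes after at most $n$ enlargements, and its limit is complete.

Let $r_\pi$ and $P_\pi$ be the reward vector and transition matrix of a policy. By equation 2, $\operatorname{span}(B_rF_t)$ is spanned by the vectors $r_\pi$ and $P_\pi v$, where $\pi\in\Pi$ and $v$ ranges over a basis of $F_t$. Extend the current basis by selecting from these vectors without altering them. Each basis vector is then a product of at most $n$ policy matrices applied to an input basis vector or to some $r_\pi$. Its bit length is polynomial in $L$. Each round therefore takes time $(nm)^EL^{O(1)}$. □

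### C.2 Action bonuses

*Proof of Theorem 7.* Fix an action $o$. If the three conditions hold, then $Q_o\in F$ and

$$B_rv=Q_o+\max_a(Q_a-Q_o)\in F+F_{\mathcal P}=F.$$

Conversely, suppose $F$ is complete. Every sufficiently large bonus $t$ for action $a$ makes the update equal to $Q_a+t\mathbf 1$. Using two such bonuses shows that $\mathbf 1,Q_a\in F$. Taking $v=0$ gives $r_a\in F$, and then $P_av\in F$ for every $v\in F$.

Choose $(r,v)$ such that the vectors $z(s)=(Q_a(s)-Q_o(s))_{a\ne o}$ differ on distinct blocks of $\mathcal P$. This is possible because each pair of blocks excludes at most a proper affine subspace of $\mathcal R\times F$.

Fix a state $s_0$. Give each $a\ne o$ the bonus $-z_a(s_0)$, and give $o$ the bonus $t$. The update becomes

$$Q_o+\max\{t,h\},\qquad h(s)=\max_{a\ne o}\big(z_a(s)-z_a(s_0)\big).$$

Choose $t>0$ below every positive value of $h$, and subtract the update at $t=0$. The difference is $t\,\mathbf 1[h\le0]$. Thus $F$ contains the indicator of $\{s:z(s)\le z(s_0)\text{ coordinatewise}\}$. This set consists of the block of $s_0$ and the blocks strictly below it in the coordinatewise order. Induction over this finite order puts every block indicator in $F$.

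The partition can be computed by comparing the coefficients of the affine maps $(r,v)\mapsto Q_a(s)-Q_o(s)$. The three inclusions are then rank tests. □

### C.3 Identity testing

*Proof of Corollary 8.* The difference of two networks has the form $y^\top f$. It vanishes identically if and only if $y\perp Y$, which Lemma 3 decides with $c=\lceil E\rceil$. Polytopes are determined by their support functions, and these functions add under Minkowski addition. Hence (ii) is a special case of (i).

For the lower bound, identify the forms in Appendix B with their coefficient vectors and put $Z_I=\operatorname{conv}\Lambda(I)$. Equation 6 and Lemma 9 show that

$$\sum_{|I|\text{ even}}Z_I=\sum_{|I|\text{ odd}}Z_I$$

if and only if the formula is unsatisfiable. Pad with repeated points and summands $\{0\}$. The calculation in Appendix B.3 then applies unchanged. □

## D Extended Background

Two older ideas enter the algorithm. Taking the jump of a piecewise constant function across a hyperplane is the deletion–restriction method for arrangements (Varchenko & Gelfand, 1987). Branching according to frequency underlies the quasi-polynomial test of Fredman & Khachiyan (1996) for monotone Boolean duality. Our contribution is the choice between splitting and jumping, together with the potential that gives the optimal exponent. Golowich & Moitra (2024) also use the fact that completeness passes to suitable greedy policies.

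The lower bound groups variables and lists their assignments, as is standard in reductions from SETH (Pătraşcu & Williams, 2010). Inclusion–exclusion for maxima is classical, and identities of this kind appear in representations of piecewise linear functions (Wang & Sun, 2005). The reinforcement learning lower bounds of Kane et al. (2022) concern finding policies in implicitly described MDPs. Ours concern verification with the whole transition table available.

For neural networks, Froese et al. (2026) give a zero test by region enumeration, exponential in the dimension, and prove hardness results for positivity. Equivalence of ReLU networks with two hidden layers is coNP-hard (Gegenfurtner et al., 2026). Rueß et al. (2026) find signed Minkowski identities by linear algebra on a common fan. For polytopes given by inequalities, verifying a Minkowski sum of two summands is impossible in polynomial time unless P = NP (Tiwary, 2008). Under ETH, Corollary 8 places shallow maxout equivalence and equality of vertex-described sums strictly between polynomial time and coNP-hardness.
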